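\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\title{The Price of an Adversary for Internal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{{\mathbb{E}}}
\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ind}[1]{{\bf I}\left\{#1\right\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{H}^2}
\newcommand{\Viid}{V^{\mathrm{iid}}}
\newcommand{\Vadv}{V^{\mathrm{adv}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\maketitle

\begin{abstract}
Foster and Rakhlin \cite{FosRak12} showed that internal regret in finite partial monitoring games grows at the same rate $T^\alpha$ against an adversary as against an i.i.d.\ opponent. We show that the two minimax values can nevertheless differ by a power of the number $N$ of actions, and we determine this power. For both $\alpha=1/2$ and $\alpha=2/3$ we construct games in which the adversary costs a factor $(N/\log^3 N)^{1-\alpha}$. Conversely, in every finite game, an i.i.d.\ bound $sT^\alpha$ valid at all horizons implies an adversarial bound $O(s(N\log N)^{1-\alpha}T^\alpha)$. We also settle, up to logarithms, how far the factor $N$ in the bound of Foster and Rakhlin can be improved over all locally observable games, degenerate ones included: it can be replaced by $\sqrt N$ and by no smaller power.
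\end{abstract}

\section{Introduction}

Suppose that we play a finite game $T$ times, choosing among $N$ actions, and that all we learn after a round is a signal whose law depends on our action and on the move of the opponent. We wish to have small internal regret: there should be no pair $i,k$ such that playing $k$ whenever we played $i$ would have saved much. The opponent may draw its moves independently from one unknown distribution, or it may be an adversary. This paper asks how much harder the second problem can be than the first \emph{in the same game}.

As far as the exponent of $T$ is concerned, it is no harder. Cesa-Bianchi, Lugosi, and Stoltz \cite{CesLugSto06} asked for a classification of the possible rates. Bart\'ok, P\'al, and Szepesv\'ari \cite{BarPalSze11} gave one for i.i.d.\ opponents, in which \emph{local observability} separates the $\sqrt T$ games from the $T^{2/3}$ games. Foster and Rakhlin \cite{FosRak12} proved that the same condition yields $O(\sqrt T)$ internal regret against an adversary. Their bound is $4N\bar v\sqrt{6T\log N}$, where $\bar v$ is the size of the coefficients that estimate loss differences between neighboring actions. It is proved for departures to a neighbor; in the later treatments \cite{BFPRS14,LatSze19a}, the second of which covers degenerate games, the passage to arbitrary departures costs a further game-dependent constant. For external regret, bounds free of this constant were obtained in \cite{LatSze19b,LatSze20}.

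Later work on external regret has reinforced the view that the two opponents are equally difficult. Lattimore \cite{Lat22} showed that the exponents agree even with infinitely many outcomes. Foster, Rakhlin, Sekhari, and Sridharan \cite{FRSS22} traced the price of adversarial outcomes to taking the convex hull of the class of stochastic models, and in a finite game this class is already convex. A gap of order $\sqrt N$ is known for \emph{swap} regret \cite{BluMan07,Ito20}. That gap arises from adding up the regrets of $N$ actions, and it gives no separation for internal regret, which is their maximum.

This paper shows that for internal regret the worst-case price of an adversary is $N^{1-\alpha}$, up to logarithms: $\sqrt N$ for the $\sqrt T$ games and $N^{1/3}$ for the $T^{2/3}$ games. Theorem~\ref{thm:lower} gives the examples. Theorem~\ref{thm:upper} gives the matching upper bound, which has no dependence on the number of outcomes, the number of signals, or the range of the losses. Theorem~\ref{thm:local} shows that every locally observable game admits internal regret $8\bar v\sqrt{NT\log N}$, and that our example makes this tight up to a factor $O(\log^{3/2}N)$.

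The approach is as follows. In our games the player can divide the cost of learning among many identical actions, and it must pay this cost before committing to any other action. Against an i.i.d.\ opponent it pays once. The adversary makes it pay nearly $N$ times, by making a new action the best one in every phase. For these payments to add up to internal regret, one fixed action has to be good in all phases, and yet the player must be unable to use that action. We arrange this with a binary tree. For the upper bound, we impose quotas on the optimal i.i.d.\ strategies for the horizons $1,2,4,\ldots$, and merge their expected numbers of plays into a single exploration distribution.

\section{Notation and definitions}

We use the model of \cite{FosRak12}, including its extension to random signals. The loss matrix $L\in\reals^{N\times M}$, $N\ge2$, has rows $\ell_i$. Each action $i$ has a matrix $\Xi_i$ whose $j$th column is the law of the signal, on a finite alphabet, when the outcome is $j$. Signals are \emph{deterministic} if all these columns are unit vectors. In round $t$ the player chooses $I_t$ and the opponent simultaneously chooses $j_t$. As in the main theorem of \cite{FosRak12}, regret is measured with the maximum outside the expectation:
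\begin{align}
\label{eq:regret}
\max_{i,k\in[N]}\ \E\left\{\sum_{t=1}^T\ind{I_t=i}\,(L_{i,j_t}-L_{k,j_t})\right\}.
\end{align}
Section~\ref{sec:random} shows that the separation persists when the two are exchanged.

\begin{definition}
$\Vadv_T$ is the minimax value of \eqref{eq:regret} when the opponent may choose $j_t$ as a randomized function of the past. $\Viid_T$ is the minimax value when the $j_t$ are drawn independently from an unknown $q\in\Delta_M$. In both cases the player knows $T$.
\end{definition}

Optimal strategies exist by compactness. Let $g(q)=\min_i\ell_i\cdot q$, and let $\delta_i(q)=\ell_i\cdot q-g(q)$ be the gap of action $i$. Against the i.i.d.\ opponent $q$, the quantity \eqref{eq:regret} equals $\max_i\delta_i(q)\,\E\#\{t:I_t=i\}$.

The cell of action $i$ is $C_i=\{q\in\Delta_M:\delta_i(q)=0\}$. An action is \emph{Pareto optimal} if its cell has dimension $M-1$. Two such actions $i,k$ are \emph{neighbors} if $C_i\cap C_k$ has dimension $M-2$, and their \emph{neighborhood action set} is $N_{i,k}=\{b:C_b\supseteq C_i\cap C_k\}$. For every $b\in N_{i,k}$, the row $\ell_b$ is a convex combination of $\ell_i$ and $\ell_k$ \cite[Lemma 11]{BFPRS14}.

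\begin{definition}[\cite{BarPalSze11,BFPRS14}]
The game is locally observable, with constant $\bar v$, if for all neighbors $i,k$ there are vectors $v_b$ with $\|v_b\|_\infty\le\bar v$ and $\ell_i-\ell_k=\sum_{b\in N_{i,k}}\Xi_b^\tr v_b$.
\end{definition}

We call the game \emph{nondegenerate} if all actions are Pareto optimal and have distinct rows. Then $N_{i,k}=\{i,k\}$, and $\bar v$ is the constant of \cite{FosRak12}.

\paragraph{Notation} We write $[N]=\{1,\ldots,N\}$ and $\Delta_N$ for the probability simplex. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only. The squared Hellinger distance is $\He(\mu,\nu)=\sum_\sigma(\sqrt{\mu(\sigma)}-\sqrt{\nu(\sigma)})^2$, and its square root bounds the total variation distance. We abbreviate $\He_b(q,r)=\He(\Xi_bq,\Xi_br)$ and $\KL_b(r,q)=\KL(\Xi_br\,\|\,\Xi_bq)$.

\section{Internal Regret on a Tree}

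We first describe a loss pattern on $K=2^h$ actions and $K$ phases. Action $K$ has loss at most $1$ throughout, but a player whose internal regret stays small can do little except play action $c$ during phase $c$. Identify $[K]$ with the leaves, from left to right, of a complete binary tree of height $h$. Let $d(a,c)$ be the height of the lowest common ancestor of $a$ and $c$, so that $d(a,a)=0$. The loss of action $a$ in phase $c$ is
$$
f(a,c)=\begin{cases} d(a,c)/h & \text{if } c\le a,\\ 2 & \text{if } c>a.\end{cases}
$$
The idea of an adversary that sweeps the leaves of a tree comes from the swap regret lower bounds of Peng and Rubinstein \cite{PenRub24} and of Dagan, Daskalakis, Fishelson, and Golowich \cite{DDFG24}. Here we need a statement about each action separately. In it, $n(a,c)$ stands for the number of plays of $a$ in phase $c$.

\begin{lemma}
\label{lem:tree}
Suppose that the numbers $n(a,c)\ge0$ satisfy
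\begin{align}
\label{eq:prefix}
\sum_{c\le b}n(a,c)\,\big(f(a,c)-f(b,c)\big)\le\rho\qquad\text{for all } a,b\in[K].
\end{align}
Then, for every $a$,
$$\sum_{c<a}n(a,c)\le h^2\rho\qquad\text{and}\qquad\sum_{c>a}n(a,c)\le(h^2+1)\rho+n(a,a).$$
\end{lemma}
\begin{proof}
Fix $k\in[h]$ and suppose that $B=\{c<a:d(a,c)=k\}$ is not empty. Then $B$ is the set of leaves below the left child of the ancestor of $a$ at height $k$. Let $b=\max B$. For $c\in B$ we have $f(a,c)=k/h$ and $f(b,c)\le(k-1)/h$. A leaf $c<\min B$ is not below that ancestor, so $f(a,c)=f(b,c)$. Hence \eqref{eq:prefix} gives $\sum_{c\in B}n(a,c)\le h\rho$. Summing over $k$ proves the first claim.

For the second, use \eqref{eq:prefix} with $b=K$. The difference $f(a,c)-f(K,c)$ is at least $1$ for $c>a$ and at least $-1$ for $c\le a$. Thus $\sum_{c>a}n(a,c)\le\rho+\sum_{c\le a}n(a,c)$.
\end{proof}

\section{Construction}

Let $N\ge256$, let $h$ be the largest integer with $2^hh^2\le N$, and put $K=2^h$. Then $K\asymp N/\log^2N$ and $K\le N/16$. We define two games, $G_{1/2}$ and $G_{2/3}$, with $N$ actions each. Both depend on a parameter $\kappa\in[1/N,1]$. The reader may take $\kappa=1$, which makes the signals deterministic, until Section~\ref{sec:random}.

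Both games have $K$ \emph{tree actions} $a\in[K]$. The game $G_{2/3}$ also has one \emph{probe}. All remaining actions, of which there are at least $N/2$, are identical \emph{twins}. There are $K+1$ \emph{public} outcomes $0,1,\ldots,K$ and two \emph{hidden} outcomes $+$ and $-$. The losses are
$$
\begin{array}{l|cccc}
 & 0 & c\in[K] & + & -\\ \hline
\text{tree action } a & 0 & f(a,c)/N & 0 & 0\\
\text{twin} & 0 & 0 & \kappa & -\kappa\\
\text{probe} & 0 & 1 & 1 & 1
\end{array}
$$
A public outcome is revealed to every action. On the hidden outcome $\pm$, an \emph{informed} action sees a sign in $\{-1,1\}$ with mean $\pm\kappa$, and any other action sees a blank. In $G_{1/2}$ all actions are informed. In $G_{2/3}$ only the probe is.

The signal of an informed action gives an unbiased estimate, with values in $[-1,1]$, of the loss of every action. In particular $G_{1/2}$ is locally observable, and for $\kappa=1$ it is a game of full information.

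\subsection{Main Result}

\begin{theorem}
\label{thm:lower}
Let $\alpha\in\{1/2,2/3\}$ and $\kappa\in[1/N,1]$. In the game $G_\alpha$,
\begin{align*}
\Viid_T\lesssim\left(\frac{\log N}{N^2}\right)^{1-\alpha}T^\alpha\ \text{ for all } T\ge1,
\qquad
\Vadv_T\gtrsim\left(\frac{1}{N\log^2N}\right)^{1-\alpha}T^\alpha\ \text{ for all } T\ge N^5 .
\end{align*}
The lower bound uses only opponents that ignore the moves of the player.
\end{theorem}

Multiplying $L$ by a positive number gives the form to be compared with Theorem~\ref{thm:upper}.

\begin{corollary}
\label{cor:lower}
For $\alpha\in\{1/2,2/3\}$ and every $N\ge256$ there is a game with $N$ actions and deterministic signals in which $\Viid_T\le T^\alpha$ for all $T$, while $\Vadv_T\gtrsim(N/\log^3N)^{1-\alpha}\,T^\alpha$ for all $T\ge N^5$.
\end{corollary}

External regret does not see this gap. In $G_{1/2}$ with $\kappa=1$, the usual full-information bounds give $\Omega(\sqrt T)$ against an i.i.d.\ opponent and $O(\sqrt{T\log N})$ against an adversary.

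\subsection{Playing against an i.i.d.\ opponent}

Fix an integer $m\in[T]$ and let $B=2\sqrt{m\log N}$. The strategy starts with a test of at most $m$ rounds, during which it plays a uniformly random twin in $G_{1/2}$ and the probe in $G_{2/3}$. For each tree action $a$ it keeps a sum $Z^a_t$. The increment of this sum is the observed sign on a hidden outcome, $-f(a,c)/N$ on the outcome $c\in[K]$, and zero on the outcome $0$. The increments are i.i.d., lie in $[-1,1]$, and have mean $(\ell_{\rm twin}-\ell_a)\cdot q$.

As soon as some $Z^a_t$ reaches $B$, the strategy \emph{switches}. In every later round it plays the tree action with the smallest total loss so far, which is known because it depends on public outcomes only. If the test ends without a switch, the strategy plays uniformly random twins in the remaining rounds.

\begin{lemma}
\label{lem:iid}
Against any $q$, the regret of each twin and the sum of the regrets of all tree actions are $\lesssim (T/N)\sqrt{(\log N)/m}$. The regret of the probe is at most $2m$.
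\end{lemma}
\begin{proof}
The probe is played at most $m$ times and its gap is at most $2$. It is never better than a tree action, so it does not affect the gaps of the other actions. Let $a^*$ be the best tree action against $q$, and let $\theta=(\ell_{\rm twin}-\ell_{a^*})\cdot q$.

The twins have regret only if $\theta>0$. Let $\sigma\le m$ be the length of the test. By Wald's identity, $\theta\,\E\sigma=\E Z^{a^*}_\sigma\le B+1$. Twins are played at most $T\sigma/m$ times, whether or not a switch occurs. They share these rounds equally in expectation, so each has regret at most $2T(B+1)/(Nm)$.

The gap of a tree action $a$ is $(\ell_a-\ell_{a^*})\cdot q+\max\{-\theta,0\}$. Tree losses lie in $[0,2/N]$. By Hoeffding's maximal inequality, the first term has expectation $\lesssim N^{-1}\sqrt{(\log N)/t}$ for the leading tree action at round $t$. This term is nonnegative, so we may sum over all rounds, whether or not the leader is played. Its contribution is $\lesssim\sqrt{T\log N}/N$.

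For the second term, suppose that $\gamma=-\theta>0$, and let $\beta=2\gamma+B/m$. The increments of each $Z^a$ have mean at most $-\gamma$, and $-\beta\gamma+\beta^2/2=\beta B/(2m)$. By Hoeffding's lemma, $\exp(\beta Z^a_t-t\beta B/(2m))$ is a supermartingale. It is at least $e^{\beta B/2}$ if $Z^a_t\ge B$ and $t\le m$. Hence
$$
\P(\text{switch})\le Ke^{-\beta B/2}=KN^{-2}e^{-\gamma B}\le\frac1{N\gamma B},
$$
and the second term contributes at most $T/(NB)$. Since $m\le T$, all three bounds are of the stated order.
\end{proof}

\subsection{Regret Analysis}

We now turn to the adversary. Let $T\ge N^5$ and $\tau=\lfloor T/K\rfloor$, so that $\tau\ge8N^4$. The first $K\tau$ rounds are divided into $K$ phases of length $\tau$. Set
$$
\epsilon=\frac1{24\sqrt\tau}\ \text{ in } G_{1/2},\qquad\epsilon=\frac12\left(\frac N\tau\right)^{1/3}\text{ in } G_{2/3}.
$$
In both games $\epsilon\le1/(4N)$. Put $u=(1-N\epsilon)/2\ge3/8$. Let $q_c$ give probability $N\epsilon$ to the public outcome $c$ and probabilities $u\pm\epsilon/\kappa$ to the hidden outcomes $\pm$. Let $q'_c$ be the same distribution with the two hidden outcomes exchanged. Tree action $a$ has mean loss $\epsilon f(a,c)$ under both. A twin has mean loss $2\epsilon$ under $q_c$ and $-2\epsilon$ under $q'_c$.

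An uninformed action has the same signal law under $q_c$ and $q'_c$. An informed action $b$ sees the two signs with probabilities $u\pm\epsilon$ and $u\mp\epsilon$ respectively, so
\begin{align}
\label{eq:kl}
\KL_b(q_c,q'_c)=2\epsilon\log\frac{u+\epsilon}{u-\epsilon}\le\frac{4\epsilon^2}{u-\epsilon}\le16\epsilon^2 .
\end{align}

The \emph{base opponent} draws independently from $q_c$ throughout phase $c$, for each $c$, and then stops. To \emph{stop} means to play the outcome $0$ in all remaining rounds, which freezes every regret. Fix a strategy of the player. Let $R$ be its worst-case internal regret over the opponents that ignore its moves, and put $\rho=R/\epsilon$. Under the base opponent, let $n(i,c)$ be the expected number of plays of $i$ in phase $c$, and let $m_c$ be the expected number of plays of informed actions in phase $c$.

\begin{lemma}
\label{lem:count}
Every twin $i$ satisfies $\sum_cn(i,c)\le\rho$. Every tree action $a$ satisfies
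$$\sum_cn(a,c)\le6h^2\rho+6\tau\epsilon\sqrt{m_a}\ .$$
\end{lemma}
\begin{proof}
Under the base opponent, the mean loss of a twin exceeds that of tree action $K$ by at least $\epsilon$ in every phase. This proves the first claim.

Next consider the base opponent stopped after phase $b$. The expected plays in phases $1,\ldots,b$ are unchanged, so the bound $R$ on the departure $a\to b$ is exactly \eqref{eq:prefix}. Thus Lemma~\ref{lem:tree} applies and gives
\begin{align}
\label{eq:total}
\sum_cn(a,c)\le(2h^2+1)\rho+2n(a,a).
\end{align}

To bound $n(a,a)$, consider the opponent that follows the base opponent before phase $a$, draws from $q'_a$ in phase $a$, and then stops. Let $n'$ be the expected number of plays of $a$ in phase $a$ against it. The departure from $a$ to a twin gains $2\epsilon$ per play in phase $a$ and loses at most $2\epsilon$ per earlier play. Therefore
$$
n'\le\frac\rho2+\sum_{c<a}n(a,c)\le\left(h^2+\frac12\right)\rho,
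$$
again by Lemma~\ref{lem:tree}. By \eqref{eq:kl} and the chain rule, the divergence between the laws of the player's history through phase $a$, under the base opponent and under this one, is at most $16\epsilon^2m_a$. Pinsker's inequality gives $n(a,a)\le n'+3\tau\epsilon\sqrt{m_a}$. Substituting in \eqref{eq:total} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For the i.i.d.\ bound in $G_{1/2}$, take $m=T$ in Lemma~\ref{lem:iid}. In $G_{2/3}$, take $m=\lceil(T/N)^{2/3}(\log N)^{1/3}\rceil$ if $T\ge N$. If $T<N$, playing random twins throughout has regret at most $2T/N\le2(T/N)^{2/3}$.

For the lower bound, let $P$ be the expected number of plays of the probe in the $K$ phases under the base opponent, with $P=0$ in $G_{1/2}$. Some action is played in each of the $K\tau$ rounds. Since $Kh^2\le N$, Lemma~\ref{lem:count} yields
\begin{align}
\label{eq:budget}
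K\tau\le7N\rho+6\tau\epsilon\sum_{a=1}^K\sqrt{m_a}+P .
\end{align}
In $G_{1/2}$ we use $m_a\le\tau$. The middle term is then at most $K\tau/4$, so $\rho\ge K\tau/(14N)$ and
$$R\ge\frac{\epsilon K\tau}{14N}\gtrsim\frac{\sqrt{KT}}N .$$

In $G_{2/3}$ we have $P=\sum_am_a$, and the departure from the probe to tree action $K$ shows that $P\le2R$. Hence $\sum_a\sqrt{m_a}\le\sqrt{2RK}$. If $R\le K/(1152\epsilon^2)$, each of the last two terms of \eqref{eq:budget} is at most $K\tau/4$, and again $\rho\ge K\tau/(14N)$. In either case
$$
R\ge\min\left\{\frac K{1152\epsilon^2},\ \frac{\epsilon K\tau}{14N}\right\}\gtrsim K\left(\frac\tau N\right)^{2/3}\gtrsim K^{1/3}\left(\frac TN\right)^{2/3}.
$$
Thus $R\gtrsim(K/N^2)^{1-\alpha}T^\alpha$ in both games, and $K\asymp N/\log^2N$.
\end{proof}

The twins make these games degenerate, but up to any prescribed horizon $T_1$ the degeneracy can be removed. Split the outcome $0$ into public outcomes $0_1,\ldots,0_N$. On $0_i$, give action $i$ the loss $-1/(NT_1)$ and all other actions the loss zero. Each action is now the unique best response to some outcome, so the game is nondegenerate. The game $G_{1/2}$ stays locally observable, since each signal still estimates all losses. The regret of the strategy of Lemma~\ref{lem:iid} changes by at most $1/N$ for $T\le T_1$. The lower bound is unchanged, since the adversary can stop by drawing uniformly from the new outcomes. So Corollary~\ref{cor:lower} holds for all $T\le T_1$ in a nondegenerate game.

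\section{A Matching Upper Bound}

We now show that no game does worse, up to a factor $O((\log N)^{4(1-\alpha)})$. No observability or nondegeneracy assumption is made, and signals may be random.

\begin{theorem}
\label{thm:upper}
Let $\alpha\in[1/2,1]$ and $s>0$. If a finite game satisfies $\Viid_\tau\le s\tau^\alpha$ for all $\tau\le T$, then
$$\Vadv_T\lesssim s\,(N\log N)^{1-\alpha}\,T^\alpha .$$
\end{theorem}

\subsection{A one-round condition}

The first lemma is the duality between information and regret of Lattimore and Gy\"orgy \cite{LatGyo21} and Xu and Zeevi \cite{XuZee23}, applied to pairs of actions. Its hypothesis is an analogue, for one action at a time, of a bound on the decision-estimation coefficient used in \cite{FRSS22}.

\begin{lemma}
\label{lem:oneround}
Let $\eta,\lambda>0$. Suppose that for every $q\in\Delta_M$ with full support there is $p\in\Delta_N$ such that
\begin{align}
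\label{eq:oneround}
p_i\,\delta_i(r)\le\eta+\lambda\sum_bp_b\KL_b(r,q)\qquad\text{for all } i\in[N],\ r\in\Delta_M .
\end{align}
Then $\Vadv_T\le\eta T+2\lambda\log N$.
\end{lemma}
\begin{proof}
Fix a positive distribution $\pi$ on $\Omega=[N]^2$ and consider an auxiliary game. The player chooses an action $b$ and, for each signal $\sigma$, a positive distribution $\pi'(\cdot|\sigma)$ on $\Omega$. The opponent chooses $\omega=(i,k)\in\Omega$ and an outcome $j$. The player pays
$$
\ind{b=i}(L_{i,j}-L_{k,j})-\lambda\sum_\sigma\Xi_b(\sigma,j)\log\frac{\pi'(\omega|\sigma)}{\pi(\omega)} .
$$
Let $\mu$ be a positive distribution of $(\omega,j)$. Let $q$ be the law of $j$, and $r_\omega$ its law given $\omega$. The player can reply by drawing $b$ from the $p$ of \eqref{eq:oneround} and using the posterior $\pi'(\omega|\sigma)=\mu(\omega)(\Xi_br_\omega)(\sigma)/(\Xi_bq)(\sigma)$ for every signal that can occur. The expected payment is at most
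$$
\sum_{\omega=(i,k)}\mu(\omega)\Big(p_i\delta_i(r_\omega)-\lambda\sum_bp_b\KL_b(r_\omega,q)\Big)-\lambda\sum_\omega\mu(\omega)\log\frac{\mu(\omega)}{\pi(\omega)}\le\eta .
$$
The infimum of the payment over replies is a finite concave function of $\mu$, so it is at most $\eta$ on the boundary of the simplex as well. The opponent has finitely many moves. By the minimax theorem, for any $\eta'>\eta$ the player has a finitely supported mixed strategy that pays at most $\eta'$ against every $(\omega,j)$.

In the repeated game, start with the uniform $\pi_1$. In round $t$, draw $(b,\pi')$ from this mixed strategy for $\pi=\pi_t$, play $I_t=b$, and set $\pi_{t+1}=\pi'(\cdot|\sigma_t)$, where $\sigma_t$ is the signal received. Given the past, $j_t$ is independent of this draw. Summing over $t$, the expected gain of any departure $\omega$ is at most
$$
\eta'T+\lambda\,\E\log\frac{\pi_{T+1}(\omega)}{\pi_1(\omega)}\le\eta'T+2\lambda\log N .\qedhere
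$$
\end{proof}

\subsection{Extracting exploration from an i.i.d.\ strategy}

We need two facts about the Hellinger distance. The first is known \cite{Jay09,FHQR24}, and we include a short proof.

\begin{lemma}
\label{lem:hellinger}
Let $q$ have full support and let $r\in\Delta_M$.
\begin{enumerate}
\item[(a)] Consider a strategy that stops after a bounded number of rounds. Let $\P_q,\P_r$ be the laws of its history against the i.i.d.\ opponents $q,r$, and let $n_b$ be the expected number of plays of $b$ under $\P_q$. Then $\He(\P_q,\P_r)\le9\sum_bn_b\He_b(q,r)$.
\item[(b)] With $q_u=q+u(r-q)$, we have $\sum_{u\in\{1,1/2,1/4,\ldots\}}\He_b(q,q_u)/u\lesssim\KL_b(r,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Work under $\P_q$. Let $\xi_t$ be the square root of $(\Xi_{I_t}r)(\sigma_t)/(\Xi_{I_t}q)(\sigma_t)$, and let $Y$ be the product of the $\xi_t$ over the rounds played. Then $\He(\P_q,\P_r)=2(1-\E Y)$. Given the past and $I_t=b$, the variable $1-\xi_t$ has mean $\He_b(q,r)/2$ and second moment $\He_b(q,r)$. The function $F(y)=1/(1+y)$ satisfies
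$$
F(y\xi)-F(y)=\frac y{(1+y)^2}(1-\xi)+\frac{y^2}{(1+y)^2(1+y\xi)}(1-\xi)^2 .
$$
So a play of $b$ raises the conditional expectation of $F$ of the running product by at most $\frac98\He_b(q,r)$. Since $F(y)\ge\frac12+\frac14(1-y)$, we obtain $\frac14(1-\E Y)\le\frac98\sum_bn_b\He_b(q,r)$.

(b) Let $y=(\Xi_br)(\sigma)/(\Xi_bq)(\sigma)-1$, with $\sigma$ drawn from $\Xi_bq$. Then
$$\He_b(q,q_u)/u=\E(\sqrt{1+uy}-1)^2/u\le\E\min\{uy^2,|y|\}.$$
The sum of $\min\{uy^2,|y|\}$ over $u$ is at most $2y^2$ for $|y|\le1$, and at most $y(3+\log_2y)$ for $y>1$. In both ranges this is $\lesssim(1+y)\log(1+y)-y$, whose expectation is $\KL_b(r,q)$.
\end{proof}

Let $J(q,r)=g(\frac{q+r}2)-\frac12(g(q)+g(r))$ measure how far the concave function $g$ is from being linear between $q$ and $r$. For every action $i$,
\begin{align}
\label{eq:midpoint}
J(q,r)=\frac{\delta_i(q)+\delta_i(r)}2-\delta_i\left(\frac{q+r}2\right).
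\end{align}
In particular, $J(q,r)\le z$ whenever some mixed action has average gap at most $z$ at both $q$ and $r$. The optimal one-round strategy has average gap at most $N\Viid_1$ everywhere, so
\begin{align}
\label{eq:crude}
J(q,r)\le N\Viid_1\qquad\text{for all } q,r .
\end{align}

It is natural to explore in proportion to the expected numbers of plays of an optimal i.i.d.\ strategy. These expectations may, however, come from rare events, which a change of measure does not preserve. The next lemma cuts such events off by quotas.

\begin{lemma}
\label{lem:quota}
Suppose that $\Viid_\tau\le V$, and let $q$ have full support. There are numbers $n_b\ge0$ with $\frac34\tau\le\sum_bn_b\le\tau$ such that the following hold for every $r$, where $D=144\sum_bn_b\He_b(q,r)$.
\begin{enumerate}
\item[(a)] If $D\le\max\{n_i/\tau,\,1/(4N)\}$, then $n_i\delta_i(r)\le4V$.
\item[(b)] If $D\le1$, then $J(q,r)\le8NV/\tau$.
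\end{enumerate}
\end{lemma}
\begin{proof}
Given integer quotas $m_1,\ldots,m_N$, run the optimal strategy for horizon $\tau$, and abort it when it is first about to play some action $i$ for the $(m_i+1)$st time. We then say that $i$ causes the abort. Start with all quotas equal to zero. As long as some $i$ causes the abort with probability greater than $1/(4N)$ against $q$, raise $m_i$ by one. No quota is raised beyond $\tau$, so this process terminates. With the final quotas, the run is aborted with probability at most $1/4$.

Let $\nu_i$ be the number of plays of $i$ under the final quotas, and put $n_i=\E_q\nu_i$. If $m_i\ge1$, consider the event that $i$ caused the abort just before the last raise of $m_i$. On this event $\nu_i=m_i$, because larger quotas only prolong the run. Hence $n_i\ge m_i/(4N)$. Together with $m_i\le\tau$, this gives
\begin{align}
\label{eq:quota}
m_i\max\{n_i/\tau,\,1/(4N)\}\le n_i .
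\end{align}
Aborting only removes plays, so $\delta_i(r)\,\E_r\nu_i\le V$ for all $i$ and $r$. By Lemma~\ref{lem:hellinger}(a), the laws of the run with quotas satisfy $\He(\P_q,\P_r)\le D/16$.

(a) Every event $A$ has $(\sqrt{\P_q(A)}-\sqrt{\P_r(A)})^2\le D/16$, and so $\P_q(A)\le2\P_r(A)+D/8$. Sum this over the events $\{\nu_i\ge k\}$ for $k\in[m_i]$. By \eqref{eq:quota},
$$n_i\le2\E_r\nu_i+m_iD/8\le2\E_r\nu_i+n_i/8 .$$
Thus $n_i\le4\E_r\nu_i$, and the claim follows.

(b) By Markov's inequality, with $\P_q$-probability at least $5/8$ the run is not aborted and $\sum_i\nu_i\delta_i(q)\le8NV$. The total variation distance is at most $1/4$, so this event has $\P_r$-probability at least $3/8$. On the other hand, $\P_r(\sum_i\nu_i\delta_i(r)>8NV)\le1/8$. Hence some complete run satisfies both bounds. Its frequencies $\nu_i/\tau$ form a mixed action with average gap at most $8NV/\tau$ at both $q$ and $r$.
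\end{proof}

\subsection{Combining the horizons}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By scaling $L$ we may assume $s=1$. Repeating the optimal one-round strategy gives $\Vadv_T\le T$, which suffices if $T<N\log N$. Otherwise, let $\tau_0$ be the largest power of two not exceeding $T/(N\log N)$.

Fix $q$ with full support. For $\tau=1,2,4,\ldots,\tau_0$, let $n^\tau$ be the vector given by Lemma~\ref{lem:quota} with $V=\tau^\alpha$. Define
$$
w_b=\max_\tau\frac{n^\tau_b}{\tau^\alpha},\qquad W=\sum_bw_b\ge\frac34\tau_0^{1-\alpha},\qquad p=\frac wW .
$$
We verify \eqref{eq:oneround} for this $p$. Fix $i$ and $r$. For $u\in\{1,1/2,1/4,\ldots\}$ let
$$
q_u=q+u(r-q),\qquad E(u)=144\sum_bw_b\He_b(q,q_u),\qquad\text{and put}\quad\Lambda=\sum_u\frac{E(u)}u .
$$
By Lemma~\ref{lem:hellinger}(b), $\Lambda\lesssim\sum_bw_b\KL_b(r,q)$. For the horizon $\tau$ and the point $q_u$, the quantity $D$ of Lemma~\ref{lem:quota} is at most $\tau^\alpha E(u)$.

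We first claim that
\begin{align}
\label{eq:jensen}
J(q,q_u)\le16N\left(\tau_0^{\alpha-1}+\tau_0^{2\alpha-1}E(u)\right).
\end{align}
If $\tau_0^\alpha E(u)\le1$, this follows from Lemma~\ref{lem:quota}(b) for the horizon $\tau_0$. If $E(u)>1$, it follows from \eqref{eq:crude}, since $\alpha\ge1/2$. In the remaining case, let $\tau<\tau_0$ be the largest power of two with $\tau^\alpha E(u)\le1$. Then $2\tau^\alpha E(u)>1$, and Lemma~\ref{lem:quota}(b) gives $J(q,q_u)\le8N\tau^{\alpha-1}\le16N\tau^{2\alpha-1}E(u)$. This proves \eqref{eq:jensen}.

Next, \eqref{eq:midpoint} implies $\delta_i(q_u)\le2\delta_i(q_{u/2})+2J(q,q_u)$. Divide by $u$ and iterate from $u=1$ down to any $z\in\{1,1/2,1/4,\ldots\}$. Using \eqref{eq:jensen} and $\sum_{u>z}1/u=1/z-1$, we obtain
\begin{align}
\label{eq:extrapolate}
\delta_i(r)\le\frac{\delta_i(q_z)}z+32N\tau_0^{\alpha-1}\left(\frac1z-1\right)+32N\tau_0^{2\alpha-1}\Lambda .
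\end{align}

Now let $\tau$ be a horizon that attains the maximum in the definition of $w_i$, and let $x=\max\{n^\tau_i/\tau,1/(4N)\}$. Choose the largest $z\in\{1,1/2,\ldots\}$ with $z\tau^\alpha\Lambda\le x$. Since $E(z)\le z\Lambda$, Lemma~\ref{lem:quota}(a) gives $w_i\delta_i(q_z)\le4$. Also $1/z-1\le2\tau^\alpha\Lambda/x$. The two lower bounds on $x$ give, respectively,
$$
\frac1z\le1+8N\tau_0^\alpha\Lambda\qquad\text{and}\qquad w_i\left(\frac1z-1\right)\le\frac{2n_i^\tau\Lambda}x\le2\tau_0\Lambda .
$$
Finally, $w_i\le\tau_0^{1-\alpha}$. Multiplying \eqref{eq:extrapolate} by $w_i$, we conclude that
$$
w_i\delta_i(r)\le4+128N\tau_0^\alpha\Lambda .
$$
After division by $W$, this is \eqref{eq:oneround} with $\eta\asymp\tau_0^{\alpha-1}$ and $\lambda\asymp N\tau_0^\alpha$. By Lemma~\ref{lem:oneround} and the choice of $\tau_0$,
$$
\Vadv_T\lesssim T\tau_0^{\alpha-1}+N\tau_0^\alpha\log N\lesssim(N\log N)^{1-\alpha}T^\alpha .\qedhere
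$$
\end{proof}

The theorem concerns minimax values, and we make no claim about computational efficiency.

\section{Locally Observable Games}

We return to the bound $4N\bar v\sqrt{6T\log N}$ of \cite{FosRak12} and determine the right power of $N$ in it. The upper bound combines Lemma~\ref{lem:oneround} with the inverse-gap weights of Abe and Long \cite{AbeLon99} and with monotone paths in the neighborhood graph, as used by Lattimore and Szepesv\'ari \cite{LatSze19b}.

\begin{theorem}
\label{thm:local}
Every locally observable game with constant $\bar v>0$ satisfies $\Vadv_T\le8\bar v\sqrt{NT\log N}$. For every $N\ge256$ and $\bar v>0$ there is such a game, with deterministic signals, in which $\Vadv_T\gtrsim\bar v\sqrt{NT}/\log N$ for all $T\ge N^5$.
\end{theorem}
\begin{proof}
For the lower bound we check that $G_{1/2}$ is locally observable with constant $2/N$. The difference of two tree actions is a function of the public signal, bounded by $2/N$. If a tree action and a twin are neighbors, their neighborhood action set contains all the twins. The loss of the tree action is a function of its own signal, bounded by $2/N$. The loss of a twin is obtained by giving the sign seen by each twin the weight $1/\#\{\text{twins}\}\le2/N$. Now apply Theorem~\ref{thm:lower} with $\kappa=1$ and multiply $L$ by $N\bar v/2$.

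For the upper bound, let $U$ consist of the Pareto optimal actions and the members of all neighborhood action sets. Every distribution has a Pareto optimal best response. Fix $q$ with full support and $\gamma>0$. Put $p_b=\gamma/(z+\delta_b(q))$ for $b\in U$ and $p_b=0$ otherwise, where $z\in[\gamma,N\gamma]$ is chosen to make the sum equal to one.

Choose $q'$ near $q$, with full support, at which distinct rows of $L$ have distinct values and all strict inequalities between the values at $q$ persist. Let $\ell_*$ be the optimal row at $q'$. A Pareto optimal action $k$ with $\ell_k\ne\ell_*$ has a neighbor that is strictly better at $q'$: take the next cell entered by the segment from a generic point of $C_k$ to $q'$. Hence there is a path of neighbors from $k$ to an action with row $\ell_*$, along which the rows are distinct and the loss at $q$ does not increase.

Let $B$ be the union of the neighborhood action sets along this path. Every $b\in B$ has $\delta_b(q)\le\delta_k(q)$, and so $p_b\ge p_k$. Moreover, $b$ belongs to at most two of these sets. Indeed, if $b$ is Pareto optimal, it belongs to the set of an edge only when $\ell_b$ is the row of an endpoint. Otherwise $C_b$ is the common facet of the two endpoints, which determines the edge.

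Fix $r$, and write $d_k=(\ell_k-\ell_*)\cdot(r-q)$ and $\Lambda=\sum_bp_b\KL_b(r,q)$. Sum the local observability identities along the path. Pinsker's inequality and Cauchy--Schwarz give
\begin{align}
\label{eq:path}
|d_k|\le2\bar v\sum_{b\in B}\sqrt{2\KL_b(r,q)}\le\sqrt{\frac{8\bar v^2N\Lambda}{p_k}}\le\frac\gamma{p_k}+\frac{2\bar v^2N\Lambda}\gamma .
\end{align}
Both $d_k$ and $1/p_k$ are affine functions of $\ell_k$, and each row in $U$ is a convex combination of Pareto optimal rows. So the final bound in \eqref{eq:path} holds for every $k\in U$. Now let $i\in U$, and let $k$ be a Pareto optimal best response to $r$. Then
$$
\delta_i(r)=\frac\gamma{p_i}-\frac\gamma{p_k}+d_i-d_k\le\frac{2\gamma}{p_i}+\frac{4\bar v^2N\Lambda}\gamma .
$$
Thus \eqref{eq:oneround} holds with $\eta=2\gamma$ and $\lambda=4\bar v^2N/\gamma$. Lemma~\ref{lem:oneround} with $\gamma=2\bar v\sqrt{N(\log N)/T}$ completes the proof.
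\end{proof}

Unlike the separation in Corollary~\ref{cor:lower}, the lower bound in terms of $\bar v$ relies on large neighborhood action sets. We do not claim it for nondegenerate games.

\section{Random Signals}
\label{sec:random}

With random signals the example can be put on the usual scale. Take $G_{1/2}$ with $\kappa=1/N$ and multiply the losses by $N$. They now lie in $[-1,2]$, the game is locally observable with $\bar v=2$, and for $T\ge N^5$ Theorem~\ref{thm:lower} reads
$$
\Viid_T\lesssim\sqrt{T\log N},\qquad\Vadv_T\gtrsim\sqrt{NT}/\log N .
$$

This choice of $\kappa$ also shows that the separation does not depend on the order of the maximum and the expectation in \eqref{eq:regret}.

\begin{corollary}
For $\kappa=1/N$, both bounds of Theorem~\ref{thm:lower} remain true when internal regret is defined as $\E\max_{i,k}\sum_t\ind{I_t=i}(L_{i,j_t}-L_{k,j_t})$.
\end{corollary}
\begin{proof}
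The new quantity is at least \eqref{eq:regret}, so only the i.i.d.\ bound needs an argument. We use the same strategies as before. A departure to the probe never gains, and a departure from it gains at most $2m$. For the other pairs, let $p^t$ be the conditional law of $I_t$ given the past. The sums
$$
\sum_t\Big(\ind{I_t=i}(L_{i,j_t}-L_{k,j_t})-p^t_i\,(\ell_i-\ell_k)\cdot q\Big)
$$
are martingales with increments $O(1/N)$. Their expected maximum over $i,k$ is $\lesssim\sqrt{T\log N}/N$, which is within the claimed bound for both values of $\alpha$. It remains to bound $\E\max_i\sum_tp^t_i\delta_i(q)$ over twins and tree actions. The sum takes the same value for all twins. The maximum is therefore at most this common value plus the total over the tree actions, and the expectations of both were bounded in Lemma~\ref{lem:iid} and the proof of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
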